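# Localization and Spectral Lines in Best Entropy Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A best entropy estimate of a positive measure on a compact interval is the density that reproduces its moments up to order $n$ and minimizes $\int\phi(x)$. We ask whether these estimates converge locally uniformly on an interval where the measure has a positive Dini–Lipschitz density, whatever it does elsewhere. For differentiable, strictly convex $\phi$ satisfying the usual existence condition, they do whenever the measure has finite entropy. For the power entropies, $\phi''(u)=u^{\gamma-2}$ with $\gamma\ge0$, they do for every measure if and only if $0<\gamma<1$, that is, strictly between the Burg and Boltzmann–Shannon entropies. For a positive continuous band with finitely many interior point masses outside it, the Boltzmann–Shannon estimates carry a ripple that never decays. We find this ripple explicitly (along even degrees if the band is interior). On the circle, a positive $C^1$ density with finitely many point masses added is recovered locally uniformly off the masses if and only if $\phi(u)=o(u^{5/3})$.

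## 1. Introduction

Let $\mu$ be a positive measure of which only the moments of order at most $n$ are known. Its best entropy estimate $x_n$ minimizes $\int\phi(x(s))\,ds$ among the densities with these moments. The method is standard for power spectra [9] and densities of states [11, 15], and the choice of $\phi$ has long been disputed. The usual candidates are the Burg entropy $-\log u$, the Boltzmann–Shannon entropy $u\log u-u$, and the $L_2$ entropy $u^2/2$ on $u\ge0$ [8].

P. Borwein and Lewis [4] compared entropies by the convergence of $x_n$. They proved uniform convergence under an analyticity hypothesis, by an argument that treats all entropies alike. Convergence for densities of finite entropy or of finite global smoothness is studied in [1], [2] and [18]. On the circle, Burg estimates are given by orthogonal polynomials, and both local results [7, 16] and results allowing a singular part [10] are classical.

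A real spectrum, however, is smooth only in places. Elsewhere it has gaps, edges and point masses ("lines"). Spurious oscillation near such features is familiar in practice [12, 15], and [5] proposes transforming the moments of a singular measure before maximizing entropy. Nityananda and Narayan [13] explained the Lorentzian and Gaussian peaks produced by the Burg and Boltzmann–Shannon entropies, and argued that other functions, such as the square root, serve equally well.

We ask when an entropy obeys Riemann's localization principle: is the smooth part of a spectrum recovered regardless of the rest? This criterion does distinguish between entropies. We consider differentiable, strictly convex entropies satisfying the existence condition of [4].

Section 2 proves local uniform convergence on intervals where $\mu$ has a positive Dini–Lipschitz density, assuming otherwise only that $\mu$ has finite entropy. For the square root and Bose–Einstein entropies this covers every measure. Partial sums of Fourier series have no such property, as a single point mass shows.

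Section 3 shows that the three usual entropies all fail for a positive continuous band with isolated lines. The Boltzmann–Shannon estimates oscillate across the whole band, with a limiting amplitude determined by harmonic measure. The $L_2$ estimates vanish on most of the band. Among the power entropies, exactly those strictly between Burg and Boltzmann–Shannon obey the principle.

Section 4 treats sinusoids in noise, meaning finitely many lines on a positive $C^1$ background on the circle. Here we obtain a necessary and sufficient condition on a general entropy, namely $\phi(u)=o(u^{5/3})$.

The argument of [4] tests the moment equations against a polynomial built from the sign changes of the error. We test them against the derivative of the dual polynomial, divided by one of its linear factors. This gives a maximum principle, and a Bernstein-type inequality removes the distant part of the measure. The supporting devices are standard: almost analytic extensions, rescaling at a weighted maximum, local Bernstein estimates by harmonic measure (compare [17]), and two-scale limits. The use of outer functions and Blaschke products in Section 3 is modelled on the theory of orthogonal polynomials [14, 16, 19].

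## 2. Localization

Throughout, $K$ is a compact interval and $\phi:\mathbb R\to(-\infty,+\infty]$ is a closed convex function. Its domain has interior $(0,\infty)$, on which it is strictly convex and continuously differentiable. Put $q=\lim_{u\to\infty}\phi'(u)$, let $\Psi$ be the convex conjugate of $\phi$, and let $\psi=\Psi'$. Then $\psi$ is continuous and nondecreasing on $(-\infty,q)$, with limits $0$ and $+\infty$ at the ends, and $\psi(r)=u>0$ exactly when $r=\phi'(u)$. As in [4], we assume

$$\liminf_{r\uparrow q}\,(q-r)\psi(r)>0\quad\text{if }q<+\infty.\tag{1}$$

The *power entropies* are $\phi_0=-\log u$, $\phi_1=u\log u-u$, and otherwise $\phi_\gamma=u^\gamma/(\gamma(\gamma-1))$. They satisfy (1) exactly when $\gamma\ge0$.

Let $\mu=f\,ds+\mu_s$ be a finite positive measure on $K$, with $\mu_s$ singular and $\int f>0$. Its moments of order at most $n$ form an interior point of the moment cone, so they are also the moments of a positive continuous function. By [4, Theorem 3.1], there is a unique minimizer of $\int_K\phi(x)$ with these moments. It has the form $x_n=\psi(\pi_n)$, where $\pi_n$ is a polynomial of degree at most $n$ and $\pi_n<q$ on $K$. The measure $\nu_n=x_n\,ds-\mu$ satisfies

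$$\int p\,d\nu_n=0\quad\text{whenever }\deg p\le n.\tag{2}$$

In particular $\int x_n=\mu(K)$, and $\nu_n\to0$ weak\*. The letters $c,C$ denote positive constants independent of $n$.

Call an open interval $I\subset K$ *regular* if $\mu_s(I)=0$, $f>0$ on $I$, and on each compact subinterval $f$ has modulus of continuity $o(1/\log(1/\delta))$.

**THEOREM 2.1.** *Suppose $\phi(f)$ is integrable, and either $\mu_s=0$ or $q<+\infty$. Then $x_n\to f$ locally uniformly on every regular interval. In particular, if $\phi(0)$ and $q$ are finite, this holds for every $\mu$.*

The hypothesis is what we mean by finite entropy. The last sentence applies to $-\sqrt u$ and to the Bose–Einstein entropy $u\log u-(1+u)\log(1+u)$. It also gives one half of the next result. The other half is proved in Section 3.

**THEOREM 2.2.** *Let $\gamma\ge0$. The estimates for $\phi_\gamma$ converge to $f$ locally uniformly on every regular interval of every $\mu$ if and only if $0<\gamma<1$.*

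We do not obtain a complete classification of this kind outside the power family.

**LEMMA 2.3.** *Suppose the finite signed measure $\nu$ on $K$ annihilates the polynomials of degree at most $n$. Then for each such polynomial $u$ and each $V\in C^2(K)$,*

$$\Big|\int Vu'\,d\nu\Big|\le C_K\,n\,\|V\|_{C^2}\int|u|\,d|\nu|.$$

*Proof.* Assume $u\ne0$. The difference quotients of $u$ and $u'$ are polynomials. Hence, for nonreal $z$ with $u(z)\neq0$,

$$\int\frac{u'(s)\,d\nu(s)}{s-z}=u'(z)\int\frac{d\nu(s)}{s-z}=\frac{u'(z)}{u(z)}\int\frac{u(s)\,d\nu(s)}{s-z}.$$

Extend $V$ to $\mathbb R$, with comparable norm and support in a fixed interval. Fix a smooth $\chi$ supported in $[-1,1]$ and equal to $1$ near $0$. The function $W(a+ib)=(V(a)+ibV'(a))\chi(b)$ satisfies $|\bar\partial W|\le C\|V\|_{C^2}|b|$, and the Cauchy–Pompeiu formula gives

$$V(s)=\frac1\pi\iint\frac{\bar\partial W(z)}{s-z}\,dA(z).$$

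The integral in the lemma is therefore at most $C\|V\|_{C^2}\int|u|\,d|\nu|$ times the area integral of $|u'/u|$ over a fixed rectangle. That area integral is at most $Cn$, since $u'/u$ is a sum of at most $n$ terms $1/(z-z_j)$. ∎

We measure the error by

$$D(s,r)=\phi(f(s))+\Psi(r)-f(s)r\ge0.\tag{3}$$

When $f(s)>0$, this convex function of $r$ vanishes only at $r=\phi'(f(s))$. As long as $f(s)$ stays in a compact subset of $(0,\infty)$,

$$c|r|-C\le D(s,r)\le\big(r-\phi'(f(s))\big)\big(\psi(r)-f(s)\big).\tag{4}$$

The upper bound is convexity. The lower bound follows from $\Psi(r)\ge ur-\phi(u)$ with $u=f(s)/2$ and $u=2f(s)$.

**LEMMA 2.4.** *Let $I$ be regular, and suppose that*

$$\int_J D(s,\pi_n(s))\,ds=O(1)\quad\text{for each compact }J\subset I,\tag{5}$$

$$\sup_{\|V\|_{C^2}\le1}\Big|\int V\pi_n'\,d\nu_n\Big|=o(n).\tag{6}$$

*Then $x_n\to f$ locally uniformly on $I$.*

*Proof.* **Step 1: three facts.** The following hold for each compact interval $J\subset I$.

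(F1) *For some $A$, we have $|\pi_n(z)|\le Cn^2e^{An|\operatorname{Im}z|}$ whenever $\operatorname{Re}z\in J$.*

Indeed, (4) and (5) bound $\pi_n$ in $L_1$ on a slightly larger interval. There $|\pi_n|\le Cn^2$ by Nikolskii's inequality, and the Bernstein–Walsh inequality gives (F1).

(F2) *Each subinterval of $J$ of length $1/n$ carries $x_n$-mass at most $C/n$. If $t_n\to t\in I$ and $x_n(t_n+\tau/n)$ tends locally uniformly in $\tau$ to a constant, along some subsequence, then the constant is $f(t)$.*

To see this, take $K=[-1,1]$ and write $s=\cos\theta$, $t=\cos\alpha$. The sum of the Fejér kernels at $\theta-\alpha$ and $\theta+\alpha$ is a polynomial $k_t(s)$ of degree at most $n$. It satisfies $0\le k_t\le Cn/(1+n^2(s-t)^2)$, and $k_t\ge cn$ when $|s-t|\le c/n$ and $t\in J$. The first assertion follows from $\int k_tx_n=\int k_t\,d\mu\le C$. For the second, (2) gives $\int k_{t_n}(x_n-f(t))\,ds\to0$. By the first assertion, the region $|s-t_n|>R/n$ contributes $O(1/R)+o(1)$, and we let $R\to\infty$.

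(F3) *If $\pi_n'(t)=0$ and $[t-d,t+d]\subset J$, then $k(s)=\chi((s-t)/d)/(s-t)$ satisfies, uniformly in $t$ and $d$,*

$$\int k\,\pi_n'\,(x_n-f)\,ds=o(n)\,d^{-3}.$$

Here $\chi$ is the cutoff used above. Apply (2) to the polynomial $\pi_n'(s)/(s-t)$, and (6) to $V=1/(s-t)-k$.

The rest of the proof uses only these three facts.

**Step 2: rescaling.** Consider, along a subsequence, points $t_n\to t$ and numbers $d_n,M_n$ such that the intervals $|s-t_n|\le4d_n$ lie in a fixed compact subinterval of $I$, and

$$|\pi_n(s)|\le CM_n\ \text{ for }|s-t_n|\le4d_n,\qquad c\,d_n^{-3}\le M_n\le Cn^2.\tag{7}$$

We suppose that either $M_n\to\infty$ (Case A) or $M_n=1$ (Case B). Note that $nd_n\ge cn^{1/3}$.

Apply the two-constants theorem to $\pi_n(z)e^{iAnz}$ in the upper half-disc with centre $t_n$ and radius $4d_n$. At points with $|\operatorname{Re}z-t_n|\le3d_n$ and $0\le\operatorname{Im}z\le R/n$, the semicircle has harmonic measure $O(Rn^{-1/3})$. By (F1) and (7), $|\pi_n|\le C_RM_n$ at these points and their conjugates. Hence $|\pi_n'|\le CnM_n$ for $|s-t_n|\le2d_n$. Moreover, along a further subsequence,

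$$U_n(\tau)=\pi_n(t_n+\tau/n)/M_n$$

converges locally uniformly to an entire function $U$.

In Case A the mass bound in (F2) forces $U\le0$ on $\mathbb R$. In Case B it forces $U<q$ on $\mathbb R$, by Fatou's lemma and (1). Define

$$g=-f(t)U\ \text{ in Case A},\qquad g=\Psi(U)-f(t)U\ \text{ in Case B}.$$

**Step 3: a maximum principle.** *Suppose $U(0)<0$ in Case A, or $\psi(U(0))\ne f(t)$ in Case B. Then $g$ does not attain its maximum over $\mathbb R$ at $0$.*

Assume that it does. By (F2), $U$ is not constant. Near $0$, $g$ is a strictly monotone function of $U$, so $U$ has a strict local extremum at $0$. After moving $t_n$ by $o(1/n)$, which leaves $U$ unchanged, we may assume $\pi_n'(t_n)=0$.

Put $f_n(s)=n\int_s^{s+1/n}f$. Regularity gives $|f_n-f|+|f_n'|/n=o(1/\log n)$, locally uniformly. For $|s-t_n|\le d_n$ it follows that

$$\pi_n'(x_n-f)=\big(\Psi(\pi_n)-f_n\pi_n\big)'+o(nM_n/\log n).\tag{8}$$

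Let $g_n(\tau)$ be the value of $(\Psi(\pi_n)-f_n\pi_n)/M_n$ at $t_n+\tau/n$. Since $\psi(-\infty)=0$, convexity gives, for each $\varepsilon>0$,

$$|\Psi(r)|\le\varepsilon|r|+r^+\psi(r)+C_\varepsilon(1+\psi(r)).$$

With (F2), this shows that $|g_n|$ has bounded integrals over the unit intervals in $|\tau|\le nd_n$. It also shows that $g_n\to g$ locally in $L_1$, and uniformly near $0$. (In Case B this convergence is immediate.)

Now use (F3) at $t_n$, with $d=d_n$, and divide by $nM_n$. Fix a small $\eta>0$. The range $|\tau|\le\eta$ contributes $O(\eta)$, because $U_n'(\tau)/\tau$ and $x_n$ are bounded there. On the remaining range $\int|k|=O(\log n)$, so the error in (8) contributes $o(1)$. Integrate the main term by parts. Since $|k'|\le C/(s-t_n)^2$, the range $|\tau|>R$ then contributes $O(1/R)$, and we may pass to the limit:

$$\int_{|\tau|>\eta}\frac{g(\tau)}{\tau^2}\,d\tau-\frac{g(\eta)+g(-\eta)}{\eta}=O(\eta).$$

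As $g(\pm\eta)=g(0)+O(\eta^2)$, letting $\eta\downarrow0$ gives

$$\int_{\mathbb R}\frac{g(0)-g(\tau)}{\tau^2}\,d\tau=0.$$

The integrand is nonnegative, so $g$ is constant. Then $U$ is constant too, a contradiction.

**Step 4: conclusion.** Fix a compact interval $J\subset I$, and let $d(s)$ be the distance from $s$ to its ends.

Let $t_n$ maximize $d^3|\pi_n|$ on $J$, and suppose the maxima tend to infinity along a subsequence. Then (7) holds in Case A, with $M_n=|\pi_n(t_n)|$ and $d_n=d(t_n)/8$. Since $nd(t_n)\to\infty$, we have $|U|\le|U(0)|=1$ on $\mathbb R$. Thus $U(0)=-1$ and $g$ is greatest at $0$, contrary to Step 3. As $J$ is arbitrary, $\pi_n$ is locally uniformly bounded on $I$.

Next let $t_n$ maximize $d(s)^3D(s,\pi_n(s))$ on $J$, and suppose the maxima stay away from zero along a subsequence. Now (7) holds in Case B, with $d_n$ a small constant. Since $D(t_n,\pi_n(t_n))\to D(t,U(0))<\infty$, the distances $d(t_n)$ stay away from zero. Hence $D(t,U)=g+\phi(f(t))$ has a positive maximum at $0$, again contrary to Step 3.

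Thus $D(s,\pi_n(s))\to0$ locally uniformly. It follows that $\pi_n\to\phi'(f)$ and $x_n\to f$ locally uniformly. ∎

*Proof of Theorem 2.1.* For a Borel function $p$ with values in a compact subset of $(-\infty,q)$, put

$$\Gamma(p)=\int_K D(s,p(s))\,ds+\int(q-p)\,d\mu_s,$$

omitting the last term if $\mu_s=0$.

There are polynomials with $\Gamma(p)$ arbitrarily small. To find them, let $y_k=\phi'(\min(\max(f,1/k),k))$, redefined to be $\phi'(k)$ on a null set carrying $\mu_s$. The integrable functions $D(s,y_k(s))$ decrease to zero almost everywhere, so $\Gamma(y_k)\to0$. Approximate $y_k$, almost everywhere for $ds+\mu_s$, by continuous functions with values in $[\phi'(1/k),\phi'(k)]$. Then approximate these uniformly by polynomials.

Fix such a polynomial $p$ and let $n\ge\deg p$. Convexity and (2) give $\Gamma(\pi_n)\le\Gamma(p)$, which proves (5). We also have

$$(\pi_n-p)(f-x_n)\le D(s,p),$$

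because $\pi_nf\le\phi(f)+\Psi(\pi_n)$ and $x_n(p-\pi_n)\le\Psi(p)-\Psi(\pi_n)$. Together with $\pi_n-p\le q-p$, this shows that the negative part of the measure $(\pi_n-p)\nu_n$ has mass at most $\Gamma(p)$. Its total mass is zero, so its total variation is at most $2\Gamma(p)$.

By Lemma 2.3, the supremum in (6) is at most $Cn\Gamma(p)+2\mu(K)\|p'\|_\infty$. Since $\Gamma(p)$ is arbitrarily small, (6) holds and Lemma 2.4 applies.

Finally, if $\phi(0)$ and $q$ are finite then $|\phi(u)|\le C(1+u)$ for $u\ge0$, so every $\mu$ satisfies the hypothesis. ∎

## 3. Isolated Lines

Let $E=[-1,1]$ and $K=[a,b]$, where $a\le-1$ and $b>1$. **If $a<-1$, then $n$ runs through even integers in this section.** We consider

$$\mu=f\,1_E\,ds+\sum_{j=1}^Lm_j\delta_{t_j},\tag{9}$$

where $f$ is positive and continuous on $E$, $L\ge1$, $m_j>0$, and the $t_j$ are distinct points of $(a,b)\setminus E$.

Write $s=S(w)=(w+1/w)/2$. On $E$ we take $w=e^{i\theta}$ with $0\le\theta\le\pi$, and on $K\setminus E$ we take $-1<w<1$. Thus $w^n>0$ on $K\setminus E$. Let $t_j=S(w_j)$, and put

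$$\varepsilon_j=|w_j|^{n/2},\qquad B(w)=\prod_j\frac{w-w_j}{1-w_jw}.$$

With $I_0,I_1$ the modified Bessel functions, define $\rho(s)>0$ on $(-1,1)$ by

$$f\rho\,\frac{I_1(\rho)}{I_0(\rho)}=\sigma,\qquad \sigma(s)=\sum_j\frac{m_j}{2}\,\frac{\sqrt{t_j^2-1}}{\pi|t_j-s|\sqrt{1-s^2}}.\tag{10}$$

Thus $\sigma$ is half the density obtained by sweeping the lines onto $E$ by harmonic measure. Since $\rho I_1(\rho)/I_0(\rho)$ increases from $0$ and is asymptotic to $\rho$, the solution is unique and comparable to $(1-s^2)^{-1/2}$.

Let $\Omega$ be the outer function in the unit disc with $|\Omega(e^{i\theta})|=\rho(\cos\theta)$ and $\Omega(0)>0$. (For Hardy spaces, see [6].) Put

$$G_*=-B^2\Omega,\qquad \kappa_j(G)=-\frac{G''(w_j)}{2S'(w_j)^2}.$$

Define $X_n$ on $E$ by

$$X_n(\cos\theta)=\frac{f(\cos\theta)}{I_0(\rho(\cos\theta))}\exp\operatorname{Re}\big(e^{-in\theta}G_*(e^{i\theta})\big).\tag{11}$$

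On $K\setminus E$, let $X_n$ be the sum over $j$ of $m_j$ times the normal density with mean $t_j$ and variance $\varepsilon_j^2/\kappa_j(G_*)$.

**THEOREM 3.1.** *For the measure (9) and the entropy $\phi_\gamma$, the following hold.*

(a) *If $\gamma=1$, then $\|x_n-X_n\|_{L_1(K)}\to0$. In particular, no subsequence of $x_n$ converges to $f$ in measure on a subset of $E$ of positive measure.*

(b) *If $\gamma>1$, the measure of $\{s\in E:x_n(s)>0\}$ tends to zero.*

(c) *If $\gamma=0$, no subsequence of $x_n$ converges uniformly to $f$ on a subinterval of $E$.*

Taking $f=1$ and changing variable affinely completes the proof of Theorem 2.2.

In (a), $\log X_n$ oscillates with amplitude $\rho$, which does not depend on $n$. For weak lines $\rho\approx\sqrt{2\sigma/f}$ inside the band, so a line of small mass $m$ causes a ripple of order $\sqrt m$. Part (c) is an analogue of the known oscillation of orthogonal polynomials on an arc [19].

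We use a standard compactness lemma.

**LEMMA 3.2.** *A bounded sequence $F_n$ in $H^1$ has a subsequence converging locally uniformly in the disc to some $F\in H^1$. Along it, $F_n\,d\theta\to F\,d\theta$ weakly as measures. If $F\not\equiv0$, then $F\ne0$ almost everywhere on the circle, and $\lambda_n|F_n|\to\infty$ in measure whenever $\lambda_n\to\infty$.*

*Proof.* Montel's theorem gives the subsequence, and convergence of the Fourier coefficients gives the weak convergence. Jensen's inequality, at a point where $F\neq0$, bounds the integrals of $\log^-|F|$ and, for large $n$, of $\log^-|F_n|$. ∎

To real polynomials $p_n$ of degree at most $n$ we associate

$$G_n(w)=2w^np_n(S(w)).$$

The $H^1$ norm of $(1-w^2)G_n$ is a constant multiple of $\|p_n\|_{L_1(E)}$. If these norms are bounded, then $G_n\to G$ along a subsequence, with $(1-w^2)G\in H^1$.

Write $\langle\cdot\rangle$ for the mean over a $2\pi$-periodic variable $\alpha$. Let $Y(\theta,\alpha)$ be continuous, with $\langle Y\rangle=0$, and suppose it vanishes for $\theta$ near $0$ and $\pi$. Along the subsequence,

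$$\int_EY(\theta,n\theta)\,p_n\,ds\to\int_E\big\langle Y\operatorname{Re}(e^{-i\alpha}G(e^{i\theta}))\big\rangle\,ds.\tag{12}$$

By uniform approximation and conjugation, it suffices to check this for $Y=\eta(\theta)e^{ik\alpha}$ with $k\ge1$. That case is Lemma 3.2 for $w^{(k-1)n}(1-w^2)G_n$, whose limit is zero when $k\ge2$.

*Proof of Theorem 3.1(a).* Put $\Lambda(p)=\int p\,d\mu-\int_Ke^p+\mu(K)$. For $\deg p\le n$, (2) gives

$$\Lambda(\pi_n)-\Lambda(p)=\int_K\big(e^p-x_n-x_n(p-\pi_n)\big)\ge\int_K\big(e^{p/2}-x_n^{1/2}\big)^2.\tag{13}$$

It therefore suffices to find nearly optimal polynomials $p_n$ with $e^{p_n}$ close to $X_n$.

**Step 1: the limiting problem.** Let $\mathcal A$ consist of the functions $G=-B^2F$ such that $(1-w^2)F\in H^1$, $F$ is real on $(-1,1)$, and $F(w_j)\ge0$ for each $j$. Define

$$\Phi(G)=\sum_j\frac{m_j}2\log\kappa_j(G)-\int_Ef\log I_0(|G|)\,ds,$$

$$C_n=\int_Ef\log f\,ds+\sum_jm_j\log\frac{m_j}{\sqrt{2\pi}\,\varepsilon_j}.$$

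Each $\kappa_j(G)$ is a fixed positive multiple of $F(w_j)$. The Poisson kernel at $w_j$ equals $\sqrt{t_j^2-1}/|t_j-\cos\theta|$, so Jensen's inequality gives

$$\sum_j\frac{m_j}2\log F(w_j)\le\int_E\sigma\log|G|\,ds,$$

with equality for $F=\Omega$. By (10), the concave function $r\mapsto\sigma\log r-f\log I_0(r)$ is greatest at $r=\rho$. Hence $\Phi(G)\le\Phi(G_*)$ on $\mathcal A$.

**Step 2: trial polynomials.** We construct $p_n$ of degree at most $n$ with

$$\Lambda(p_n)-C_n\to\Phi(G_*),\qquad\|e^{p_n}-X_n\|_{L_1(K)}\to0.\tag{14}$$

First let $G$ be a real polynomial which is negative on $[-1,1]$, except for zeros of order exactly two at the $w_j$. Write $\kappa_j=\kappa_j(G)$. Let $A$ be a real polynomial within $\delta$ of $\log(f/I_0(|G|))$ on $E$. Put

$$h_j=\log\frac{m_j\sqrt{\kappa_j}}{\sqrt{2\pi}\,\varepsilon_j}=O(n),$$

$$\tilde G(w)=G(w)+2\sum_jw_j^n\big(h_j-A(t_j)\big)\prod_{k\ne j}\Big(\frac{w-w_k}{w_j-w_k}\Big)^2.$$

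For large $n$, the formula

$$p_n(S(w))=A(S(w))+\tfrac12\big(w^{-n}\tilde G(w)+w^n\tilde G(1/w)\big)$$

defines a polynomial of degree at most $n$. It behaves as follows.

- On $E$, we have $p_n=A+\operatorname{Re}(e^{-in\theta}G)+o(1)$ uniformly.
- For $|\tau|\le n$, we have $p_n(t_j+\varepsilon_j\tau)=h_j-(\kappa_j+o(1))\tau^2/2+o(1)$ uniformly.
- On the rest of $K$, we have $\tilde G\le-c\prod_j(w-w_j)^2$, and so $p_n\le C-c|w|^{-n}\prod_j(w-w_j)^2$. The integral of $e^{p_n}$ over this part tends to zero by dominated convergence.

Since $\langle\exp\operatorname{Re}(e^{-i\alpha}G)\rangle=I_0(|G|)$, we obtain

$$\Lambda(p_n)-C_n=\Phi(G)+O(\delta)+o(1).$$

Also, $e^{p_n}$ is within $O(\delta)+o(1)$ in $L_1$ of the function $X_n[G]$ defined like $X_n$, with $G$ and $|G|$ in place of $G_*$ and $\rho$.

Now choose $G=-P\prod_j(w-w_j)^2$, where $P$ is a sufficiently long Taylor polynomial of $\Omega(\lambda w)/\prod_j(1-w_jw)^2$, and let $\lambda\uparrow1$. These $G$ tend to $G_*$ locally uniformly in the disc and almost everywhere on the circle. Since $(1-w^2)\Omega$ is bounded, they satisfy $|G|\le C(1-s^2)^{-1/2}$ on $E$.

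We have $\log I_0(r)\le r$ and $e^r/I_0(r)\le C(1+r)$. Dominated convergence therefore gives $\Phi(G)\to\Phi(G_*)$ and $\limsup_n\|X_n[G]-X_n\|_1\to0$. A diagonal choice proves (14).

**Step 3: bounds for $\pi_n$.** From now on let $G_n$ be associated with $\pi_n$, and put $N_n=1+\|\pi_n\|_{L_1(E)}$ and $h_j=\pi_n(t_j)$.

As a function of $s$, $G_n$ has second derivative $O(N_n)$ near $t_j$. On the side of $t_j$ where its linear term is nonnegative, we therefore have

$$\pi_n(s)\ge(w_j/w)^n\big(h_j-CN_n(s-t_j)^2/\varepsilon_j^2\big).$$

If $h_j\ge1$, it follows that $\pi_n\ge h_j-C$ on an interval of length $\min(\varepsilon_jN_n^{-1/2},1/(nh_j))$. Since $\int x_n=\mu(K)$, in every case

$$h_j\le\log(\sqrt{N_n}/\varepsilon_j)+C.$$

On the other hand, (4), (13) and (14) give

$$\sum_jm_j\log(1/\varepsilon_j)-C\le\Lambda(\pi_n)\le C-cN_n+\sum_jm_jh_j.$$

Hence $N_n=O(1)$ and $h_j=\log(1/\varepsilon_j)+O(1)$.

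**Step 4: the upper bound.** Pass to any subsequence along which $G_n\to G$. Then $G(w_j)=\lim2w_j^nh_j=0$. Also $G\le0$ at real points near $w_j$, since otherwise $\int x_n\to\infty$. Thus $G\in\mathcal A$.

Taylor expansion of $G_n$ gives, for bounded $\tau$ and some real $\beta_n$,

$$\pi_n(t_j+\varepsilon_j\tau)=(1+O(n\varepsilon_j))\big(h_j+\beta_n\tau-\kappa_j(G)\tau^2/2+o(1)\big).$$

The $\beta_n$ are bounded, because $\varepsilon_je^{h_j}\ge c$ and $\int x_n$ is bounded. Let $Z_j$ be the integral of $e^{\pi_n-h_j}$ over a small fixed neighbourhood of $t_j$. Pairing $\tau$ with $-\tau$ yields

$$\liminf Z_j/\varepsilon_j\ge\sqrt{2\pi/\kappa_j(G)}.$$

This neighbourhood contributes $m_jh_j-e^{h_j}Z_j+m_j\le m_j\log(m_j/Z_j)$ to $\Lambda(\pi_n)$. The rest of $K\setminus E$ contributes at most zero.

For the band, take a continuous complex function $\zeta(\theta)$ with compact support in $(0,\pi)$, and put

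$$X(\theta,\alpha)=f\exp\big(\operatorname{Re}(e^{-i\alpha}\zeta)\big)/I_0(|\zeta|).$$

Use the inequality $e^{\pi_n}\ge X\pi_n-X\log X+X$ at $\alpha=n\theta$, and apply (12) to $Y=X-f$. This gives

$$\limsup\int_E(f\pi_n-e^{\pi_n}+f)\le\int_E\Big(f\log\frac{f}{I_0(|\zeta|)}+\big\langle X\operatorname{Re}(e^{-i\alpha}(\zeta-G))\big\rangle\Big).$$

The last term of the integrand is at most $f|\zeta-G|$. Let $\zeta\to G$ in $L_1(ds)$ and add the contributions. We obtain

$$\limsup\big(\Lambda(\pi_n)-C_n\big)\le\Phi(G)\le\Phi(G_*).$$

Every subsequence has a further subsequence of this kind. Hence (13) and (14) give $\|x_n-e^{p_n}\|_1\to0$, and so $\|x_n-X_n\|_1\to0$.

Finally, let $E'\subset E$ have positive measure. The integrals $\int_{E'}\min(1,|X_n-f|)$ converge to the corresponding integral averaged over the phase $n\theta$. That limit is positive because $\rho>0$. ∎

*Proof of Theorem 3.1(b) and (c).* Apply (2) to $\prod_j(s-t_j)^2\,T_{n-2L}(s)$, where $T_k$ is the Chebyshev polynomial. This test polynomial is bounded on $E$, so

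$$\int_{K\setminus E}|w|^{-n}\prod_j(s-t_j)^2\,x_n\,ds\le C.\tag{15}$$

Suppose $\gamma=0$, so that $x_n=-1/\pi_n$. By (2), $\int_Ef|\pi_n|\le b-a$, so Lemma 3.2 applies to $(1-w^2)G_n$. Off $E$ we have $|w|^{-n}x_n=2/|G_n|$. By (15), no limit $G$ is identically zero.

If a subsequence of $x_n$ tended uniformly to $f$ on an interval, then $\pi_n$ would tend uniformly to $-1/f$ there. By the Riemann–Lebesgue lemma, some limit $G$ would vanish on an arc. This contradicts Lemma 3.2 and proves (c).

Now suppose $\gamma>1$, so that $\psi(r)=((\gamma-1)r^+)^{1/(\gamma-1)}$. By (15) and weak\* convergence, there is an $R$ such that, for large $n$, each interval $|s-t_j|\le R\varepsilon_j$ has $x_n$-mass at least $m_j/2$. Let $M_n$ be the maximum of $\pi_n$ over these intervals. Then $\psi(M_n)\ge c/\varepsilon_j$ for every $j$, so $M_n\to\infty$.

Since $\pi_nx_n\ge0$, (2) gives $\int_E\pi_n(x_n-f)\le CM_n$. Hence $\|\pi_n\|_{L_1(E)}\le CM_n$.

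Let $G_n$ now be associated with $\pi_n/M_n$, and suppose $G_n\to0$ along a subsequence. We may assume that $M_n$ is always attained in the $j$th interval. At the maximum point, $G_n$ is comparable to $\varepsilon_j^2$, while its second derivative tends to zero nearby. As in Step 3, for any fixed $R'$ and large $n$, we have $\pi_n\ge M_n/2$ on an interval of length $R'\varepsilon_j$. This gives $\mu(K)\ge cR'$ for every $R'$, which is impossible.

Thus no limit of $G_n$ vanishes identically, and Lemma 3.2 shows that $|\pi_n|\to\infty$ in measure on $E$. For $T>0$, the set where $\pi_n>T$ has measure at most $\mu(K)/\psi(T)$. So $\pi_n\to-\infty$ in measure on $E$, which proves (b). ∎

## 4. The Trigonometric Case

We now match the Fourier coefficients of order at most $n$ of a measure on the circle. Under (1), the estimate is again $x_n=\psi(\pi_n)$, where $\pi_n<q$ is a real trigonometric polynomial of degree at most $n$ ([3]; see also [4, Section 4]). Equation (2) holds for trigonometric polynomials.

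Consider

$$\mu=f\,d\theta+\sum_{j=1}^Lm_j\delta_{t_j},$$

where $f$ is positive and continuously differentiable on the whole circle, $L\ge1$, $m_j>0$, and the $t_j$ are distinct.

**THEOREM 4.1.** *Let $\phi$ satisfy the assumptions of Section 2.*

(a) *If $\phi(u)=o(u^{5/3})$ as $u\to\infty$, then $x_n\to f$ locally uniformly off the lines.*

(b) *Otherwise, there is no arc on which $x_n\to f$ uniformly.*

(c) *For $\phi_\gamma$ with $\gamma>5/3$, the measure of $\{x_n>0\}$ tends to zero.*

*Proof.* Put

$$y=\phi'(f),\qquad D_n(\theta)=D(\theta,\pi_n(\theta)),\qquad e_n=(\pi_n-y)(x_n-f),\qquad N_n=1+\int D_n.$$

By (4), $D_n\le e_n$ and $\|\pi_n\|_1\le CN_n$. Hence $\|\pi_n''\|_\infty\le Cn^3N_n$. By convexity, the hypothesis of (a) is equivalent to $\phi'(u)=o(u^{2/3})$.

**Step 1: this hypothesis holds if and only if $N_n=o(n)$.** Let $M_n=\max\pi_n$. By (2),

$$\int e_n=\sum_jm_j\pi_n(t_j)+O(1),$$

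so $N_n\le C\max(1,M_n)$. If $M_n\ge1$, the bound on $\pi_n''$ shows that $\pi_n\ge M_n/2$ on an arc of length $cn^{-3/2}$. Thus $\psi(M_n/2)\le Cn^{3/2}$, and in all cases

$$N_n\le C\max\big(1,\phi'(Cn^{3/2})\big).$$

This proves one direction.

For the other, take $t_1=0$, $l=\lfloor n/3\rfloor$, and

$$k(\theta)=\Big(\frac{\sin(l\theta/2)}{l\sin(\theta/2)}\Big)^6.$$

By (2), $\int kx_n\ge m_1$ and $\int k\sin^2(\theta/2)\,x_n\le Cn^{-3}$. So $x_n$ has mass at least $m_1/2$ within $Cn^{-3/2}$ of the origin. Consequently $\psi(M_n)\ge8c_0n^{3/2}$ for some $c_0>0$.

Let $n$ be large and $c_0n^{3/2}\le u\le4c_0n^{3/2}$. Put $2\delta=\phi'(2u)-\phi'(u)$. Since $M_n\ge\phi'(2u)$, we have $\pi_n\ge\phi'(u)+\delta$ within distance $c(\delta/(n^3N_n))^{1/2}$ of the maximum point. This arc is not the whole circle, since $x_n\ge u$ on it. On the arc $D_n\ge u\delta/2$, so

$$N_n\ge c\,u\,\delta^{3/2}(n^3N_n)^{-1/2}.$$

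Therefore

$$\phi'(2u)-\phi'(u)\le CN_n.\tag{16}$$

If $N_n=o(n)$, the left side is $o(u^{2/3})$. Summing over powers of two gives $\phi'(u)=o(u^{2/3})$. Note also that (16) gives $N_n/n\to\infty$ in case (c).

**Step 2: two identities.** Since $\pi_n'(x_n-f)=D_n'+f'(\pi_n-y)$, every $V\in C^1$ satisfies

$$\int V\pi_n'\,d\nu_n=-\int V'D_n+\int Vf'(\pi_n-y)-\sum_jm_jV(t_j)\pi_n'(t_j).\tag{17}$$

Next let $W$ and $V$ be the real and imaginary parts, on the circle, of a function analytic in the closed disc. Up to a constant multiple of $\pi_n'$,

$$nW\pi_n-V\pi_n'=\sum_{k}\sum_{|l|\le n}\hat W(k)\,\hat\pi_n(l)\,(n-l\operatorname{sgn}k)\,e^{i(k+l)\theta}.$$

Only terms with $|k+l|>n$ survive integration against $\nu_n$, and for these $0\le n-l\operatorname{sgn}k<|k|$. The integral is thus bounded in absolute value by $CN_n\sum_kk^2|\hat W(k)|$.

If $W$ vanishes at the lines, then $\int W\pi_n\,d\nu_n=\int We_n+o(1)$, since $\nu_n\to0$ weak\*. Combining these facts with (17) gives

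$$n\int We_n=-\sum_jm_jV(t_j)\pi_n'(t_j)+O(N_n)+o(n).\tag{18}$$

Let $z_j=e^{it_j}$, and apply (18) to

$$Q(z)=\Big(1+\sum_j\frac{z_j+z}{z_j-z}\Big)^{-1}.$$

This function is analytic in the closed disc and vanishes there exactly at the $z_j$. On the circle, $\operatorname{Re}Q=|Q|^2$. Hence

$$\int|Q|^2e_n\le CN_n/n+o(1).\tag{19}$$

**Step 3: proof of (a).** Suppose $N_n=o(n)$. Then (19) gives (5) on each arc between the lines.

For each $j$, choose a polynomial $R$ with $R(z_k)=i\delta_{jk}$ and $R'(z_k)=0$ for all $k$. On the circle $|\operatorname{Re}R|\le C|Q|^2$, so (18) and (19) give $\pi_n'(t_j)=o(n)$. Now (17) gives (6).

It remains to check the three facts on which Lemma 2.4 rests. Fact (F1) holds because $\|\pi_n\|_\infty\le CnN_n\le Cn^2$ and $\pi_n$ has exponential type at most $n$. Fact (F2) follows from the Fejér kernel as before. For (F3), use the test function $\frac12\pi_n'(\theta)\cot\frac{\theta-t}{2}$, which is a trigonometric polynomial of degree at most $n$ when $\pi_n'(t)=0$. The rest of the proof of Lemma 2.4 applies unchanged and gives (a).

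**Step 4: proof of (b) and (c).** If the hypothesis of (a) fails, then $N_n\ge cn$ along a subsequence. Along it, (4) and (19) give

$$\int|Q|^2\big(D_n+|\pi_n|\big)\le CN_n/n.\tag{20}$$

Define polynomials $G_n$ by $G_n(e^{i\theta})=(n/N_n)e^{in\theta}\pi_n(\theta)$. Then $Q^2G_n$ is bounded in $H^1$, so we may assume $G_n\to G$ in the disc.

We claim that $G\not\equiv0$. In (17), take a real trigonometric polynomial $V$ with $V(t_j)=0$ and $V'(t_j)=-1$ for all $j$. By (20), the integral of $D_n+|\pi_n|$ outside any neighbourhood of the lines is $o(N_n)$. The right side of (17) is therefore $(1+o(1))N_n$.

By (2), the left side is at most

$$Cn\sum_{n-\deg V<|l|\le n}|\hat\pi_n(l)|.$$

Up to conjugation, these coefficients are $N_n/n$ times the first $\deg V$ Taylor coefficients of $G_n$. If $G$ vanished identically, the left side would be $o(N_n)$. This proves the claim.

If $x_n\to f$ uniformly on an arc, then $\pi_n\to y$ uniformly there, and $Q^2G_n$ tends weakly to zero on that arc. This contradicts Lemma 3.2 and proves (b).

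In case (c) we have $N_n/n\to\infty$, so the claim applies to every subsequence. By Lemma 3.2, $|\pi_n|\to\infty$ in measure. Since $\int x_n$ is bounded, $\pi_n\to-\infty$ in measure, which proves (c). ∎

Thus the Burg and Boltzmann–Shannon entropies both recover a positive $C^1$ noise spectrum beneath finitely many sinusoids. The $L_2$ entropy does not: one sinusoid, however weak, eventually makes its estimate vanish outside a set of arbitrarily small measure.
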